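\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of Global Convergence of Gradient Descent \\
for Deep Linear Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Wu, Wang and Ma \cite{wwm} that
  gradient descent on a deep linear network, started from the zero-asymmetric
  (ZAS) initialization, converges linearly for every target matrix. The proof
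  follows a single vector backward through the layers. The resulting inequality
  bounds both the gradient from below and the weights from above, with no
  estimates on powers of matrices. It also yields a stronger theorem: at depth
  $L$ the learning rate may be of order $L^{-1}$ instead of $L^{-3}$, so
  $O(L \log(1/\varepsilon))$ iterations suffice to reach loss $\varepsilon$.
\end{abstract}

\section{Introduction}

Training a deep network means minimizing a non-convex function, and whether
gradient descent succeeds can depend on where it starts. This is already so for
the deep linear network
\[
  f(x; W_1, \dots, W_L) = W_L W_{L-1} \cdots W_1 x .
\]
With width one and target $-1$, the usual random initializations lead to a
running time exponential in $L$ \cite{shamir}. Wu, Wang and Ma \cite{wwm} showed
that the obstruction disappears if the output layer starts at zero and the other
layers start at the identity. Gradient descent then fits any target in
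$O(L^3 \log(1/\varepsilon))$ iterations.

For gradient flow their argument takes a few lines, because certain matrices are
exactly conserved. Their main theorem concerns discrete steps, which break the
conservation, and its proof uses six lemmas to carry the errors through products
and powers of non-commuting matrices. In this paper we show that the errors can
be tracked by a single number, which enters the argument only through scalar
inequalities.

\paragraph{Our Contributions}
We give a self-contained proof of \cite[Theorem~4.3]{wwm}, with the same
contraction factor and a wider range of learning rates
(Theorem~\ref{thm:discrete}). There are three simplifications.
\begin{itemize}
  \item The original proof compares the Gram matrix of $W_{L-1} \cdots W_1$ with
    a matrix power, and then bounds the weights by contradiction
    \cite[Lemmas~A.1--A.3]{wwm}. We use one Cauchy--Schwarz inequality per layer
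    (Lemma~\ref{lem:growth}).
  \item The original one-step analysis expands two products and estimates five
    partial sums, since the output layer has its own scale
    \cite[Lemmas~A.4 and~A.6]{wwm}. We measure each update relative to the size
    of its layer, and one estimate covers all terms (Lemma~\ref{lem:descent}).
  \item The original induction carries two weight bounds and the decay of the
    loss, and sums a geometric series to meet two error tolerances. Ours checks
    that one function does not increase.
\end{itemize}

\subsection{Related work}

\paragraph{Convergence for linear networks}
The results of \cite{bhl, acgh} restrict the target or the initial loss, and
those of \cite{duhu, zlg} use hidden layers wider than the input. For gradient
flow, \cite{mvm} derives rates from a large class of imbalanced initializations,
and \cite{apa} proves these rates optimal in the worst case. For discrete steps,
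\cite{nrt} proves convergence to a critical point at any depth, and \cite{zp}
proves global linear convergence for two layers. For the discrete ZAS theorem at
arbitrary depth, the only earlier proof we know is that of \cite{wwm}.

\paragraph{Proof techniques}
The conserved matrices appear in \cite{ach, dhl}. From \cite{wwm} we keep the
plan of using them to control the weights and the gradient of the output layer,
and the expansion of one step in powers of the learning rate. Bounding their
drift by the decrease of the loss is also a known device, used in \cite{dhl} for
two layers and in \cite{jt, nrt} for deeper networks. Our Lyapunov function is a
way of writing it.

The step we do differently is the passage from individual layers to their
product. This is done with matrix powers in \cite{acgh, wwm, nrt}, and by
aligning the top singular vectors of nearly rank-one layers in \cite{jt, mc}.
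Closest in spirit is \cite{apa}, which follows subspaces through the layers to
bound a product from below when the conserved matrices are semidefinite. The
inequality behind our Lemma~\ref{lem:growth} is the classical one that makes the
norm ratios in the power method increase, applied here to a matrix that changes
at each step.

\section{Preliminaries}

Fix a depth $L \ge 1$ and a target $\Phi \in \R^{d \times d}$. For weights
$W_1, \dots, W_L \in \R^{d \times d}$ write $W_{k:l} = W_k W_{k-1} \cdots W_l$,
an empty product being $I$. The loss is
\begin{equation}\label{eqn:loss}
  \cR = \frac12 \|E\|_F^2, \qquad E = W_{L:1} - \Phi .
\end{equation}
Its gradient in $W_l$ and the squared norm of its full gradient are
\begin{equation}\label{eqn:grad}
  G_l = W_{L:l+1}^\T \, E \, W_{l-1:1}^\T,
  \qquad g^2 = \sum_{l=1}^L \|G_l\|_F^2 .
\end{equation}
Gradient descent with learning rate $\eta > 0$ is the iteration
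\begin{equation}\label{eqn:gd}
  W_l(t+1) = W_l(t) - \eta G_l(t), \qquad l = 1, \dots, L .
\end{equation}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and
$\langle \cdot, \cdot \rangle$. A superscript $+$ marks a quantity after one
step of \eqref{eqn:gd}. Constants in $O(\cdot)$ may depend on $\|\Phi\|_F$ but
not on $L$.

\section{Zero-asymmetric initialization}

We recall the initialization of \cite{wwm}, and then use the scalar case to
explain what the proof has to establish.

\begin{definition}
  The \emph{ZAS initialization} is
  \begin{equation}\label{eqn:init}
    W_1(0) = \dots = W_{L-1}(0) = I, \qquad W_L(0) = 0 .
  \end{equation}
\end{definition}

In residual terms, the branches $W_l - I$ for $l < L$ and the output layer all
start at zero.

\paragraph{The scalar case}
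Let $d = 1$. Gradient flow from \eqref{eqn:init} keeps $w_l^2 = 1 + w_L^2$ for
$l < L$, so
\[
  (w_{L-1} \cdots w_1)^2 = (1 + w_L^2)^{L-1} .
\]
The right side is at least $1$, so the gradient in $w_L$ is at least as large as
the error. Multiplied by $w_L^2$, it is the square of the whole product, so a
bound on the loss is a bound on every weight. Lemma~\ref{lem:growth} below is a
matrix version of this identity that tolerates errors.

\section{Main results}

We begin with gradient flow, where we prove two lemmas in the form needed later.
The main theorem, on discrete steps, follows with its complete proof.

\subsection{Continuous-time gradient descent}

\begin{theorem}[{\cite[Theorem~4.1]{wwm}}]\label{thm:cont}
  For every $\Phi$ and $L$, the flow $\dot W_l = -G_l$ started from
  \eqref{eqn:init} satisfies $\cR(t) \le e^{-2t} \cR(0)$ for all $t \ge 0$.
\end{theorem}

\begin{definition}
  The \emph{invariant matrices} are
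  $D_l = W_{l+1}^\T W_{l+1} - W_l W_l^\T$, $1 \le l \le L-1$. Put
  $\delta_l = \|D_l\|$ for $l \le L-2$ and $\delta_{L-1} = \|I + D_{L-1}\|$. The
  \emph{defect} is
  \[
    \Delta = \delta_1 + \dots + \delta_{L-1} .
  \]
\end{definition}

The defect is zero at \eqref{eqn:init}. For $L = 1$ it is always zero.

\begin{lemma}\label{lem:drift}
  The defect is constant under gradient flow, and one step of \eqref{eqn:gd}
  gives $\Delta^+ \le \Delta + 2 \eta^2 g^2$.
\end{lemma}

\begin{proof}
  By \eqref{eqn:grad}, $W_{l+1}^\T G_{l+1} = G_l W_l^\T$. Hence the terms of
  $D_l^+$ linear in $\eta$ cancel. So $\dot D_l = 0$ under the flow, and
  \[
    D_l^+ - D_l = \eta^2 \left( G_{l+1}^\T G_{l+1} - G_l G_l^\T \right).
  \]
  Take norms and sum over $l$.
\end{proof}

The next lemma is the key step. A vector sent backward through the network is
stretched by each layer almost as much as by the one before.

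\begin{lemma}\label{lem:growth}
  If $\Delta < 1$, then every unit vector $u$ satisfies
  \begin{equation}\label{eqn:growth}
    \|W_{L-1:1}^\T u\|^2 \ge \left( 1 + \|W_L u\|^2 - \Delta \right)^{L-1} .
  \end{equation}
\end{lemma}

\begin{proof}
  The case $L = 1$ is trivial. Otherwise start from $u_{L-1} = u$, and for
  $l = L-1, \dots, 1$ write $W_l^\T u_l = r_l u_{l-1}$ with $r_l \ge 0$ and
  $\|u_{l-1}\| = 1$. The left side of \eqref{eqn:growth} is
  $r_1^2 \cdots r_{L-1}^2$. Since $r_l^2 = u_l^\T W_l W_l^\T u_l$, the
  definition of $\delta_l$ gives
  \[
    r_{L-1}^2 \ge 1 + \|W_L u\|^2 - \delta_{L-1},
    \qquad
    r_l^2 \ge \|W_{l+1} u_l\|^2 - \delta_l \ge r_{l+1}^2 - \delta_l
    \quad (l \le L-2).
  \]
  The last step is Cauchy--Schwarz:
  $\|W_{l+1} u_l\| \ge u_{l+1}^\T W_{l+1} u_l = r_{l+1}$. Thus every $r_l^2$ is
  at least $1 + \|W_L u\|^2 - \Delta > 0$.
\end{proof}

In particular, the square matrix $W_{L-1:1}$ has all its singular values at
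least $(1 - \Delta)^{(L-1)/2}$. As $G_L = E W_{L-1:1}^\T$, we obtain
\begin{equation}\label{eqn:pl}
  g^2 \ge \|G_L\|_F^2 \ge 2 (1 - \Delta)^{L-1} \cR
  \qquad \text{whenever } \Delta < 1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
  We have $\dot\cR = -g^2$, so $\int g^2 \, dt \le \cR(0)$ and the flow cannot
  blow up in finite time. Lemma~\ref{lem:drift} gives $\Delta = 0$ throughout,
  and then $\dot\cR \le -2\cR$ by \eqref{eqn:pl}.
\end{proof}

\subsection{Discrete-time gradient descent}

\begin{theorem}[Discrete gradient descent]\label{thm:discrete}
  Let $\Phi \in \R^{d \times d}$ and $L \ge 1$ be arbitrary, and put
  $\phi = \max\{ 2\|\Phi\|_F, \, 3L^{-1/2}, \, 1 \}$. If
  \begin{equation}\label{eqn:eta}
    0 < \eta \le \frac{1}{16 L \phi^2},
  \end{equation}
  then gradient descent \eqref{eqn:gd} started from \eqref{eqn:init} satisfies
  \[
    \cR(t) \le \left( 1 - \frac{\eta}{2} \right)^t \cR(0),
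    \qquad t = 0, 1, 2, \dots
  \]
\end{theorem}

Theorem~4.3 of \cite{wwm} has the same $\phi$ and the same conclusion, and
assumes $\eta \le \min\{ (4L^3\phi^6)^{-1}, (144L^2\phi^4)^{-1} \}$. Since
$L, \phi \ge 1$, that assumption implies \eqref{eqn:eta}. With the largest
learning rate in \eqref{eqn:eta}, the loss is at most $\varepsilon$ once
$t \ge 32 L \phi^2 \log(\cR(0)/\varepsilon)$.

\subsubsection{Overview of the proof}

We use two conditions on the weights.
\begin{description}
  \item[Approximate invariance] The defect is small and the error is bounded:
    \begin{equation}\label{eqn:good}
      \Delta \le \frac{1}{4L}, \qquad \|E\|_F \le \frac{\phi}{2} .
    \end{equation}
  \item[Weight bounds] There are positive numbers $a_l \ge \|W_l\|$ with
    \begin{equation}\label{eqn:weights}
      \prod_{l=1}^L a_l^2 \le 2 \phi^2, \qquad \sum_{l=1}^L a_l^{-2} \le 2L .
    \end{equation}
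\end{description}
The first condition implies the second. Together they make a step lower the loss
by at least $\eta g^2/2$, while the defect grows by at most $2\eta^2 g^2$. So
$\cR + \Delta/(4\eta)$ does not increase, and this maintains the first condition.

\subsubsection{Weight bounds}

\begin{lemma}\label{lem:weights}
  Condition \eqref{eqn:good} implies the weight bounds \eqref{eqn:weights}.
\end{lemma}

\begin{proof}
  Take
  \[
    a_L = b = \max\{ \|W_L\|, L^{-1/2} \},
    \qquad a_1 = \dots = a_{L-1} = a = \sqrt{1 + b^2 + \Delta} .
  \]
  By the triangle inequality, $\|W_{L-1}\|^2 \le 1 + b^2 + \delta_{L-1}$ and
  $\|W_l\|^2 \le \|W_{l+1}\|^2 + \delta_l$ for $l \le L-2$. So
  $\|W_l\| \le a_l$ for all $l$. Also $\sum_l a_l^{-2} \le (L-1) + L$.

  For the product, we first check that
  \begin{equation}\label{eqn:b}
    b^2 (1 + b^2 - \Delta)^{L-1} \le \phi^2 .
  \end{equation}
  If $b = L^{-1/2}$, the left side is at most $e/L \le \phi^2$. Otherwise
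  $b = \|W_L\|$, and there are unit vectors $u, v$ with $W_L u = bv$ and
  $W_L^\T v = bu$. By Lemma~\ref{lem:growth} the left side is then at most
  \[
    b^2 \|W_{L-1:1}^\T u\|^2 = \|W_{L:1}^\T v\|^2
    \le \left( \|\Phi\|_F + \|E\|_F \right)^2 \le \phi^2 .
  \]
  Finally, $1 + b^2 - \Delta = a^2 - 2\Delta \ge (1 - 2\Delta) a^2$ and
  $(1 - 2\Delta)^{L-1} \ge 1 - 2L\Delta \ge 1/2$. So \eqref{eqn:b} gives
  $b^2 a^{2(L-1)} \le 2\phi^2$.
\end{proof}

\subsubsection{One-step analysis}

\begin{lemma}\label{lem:descent}
  Under \eqref{eqn:eta} and \eqref{eqn:good}, one step of \eqref{eqn:gd} gives
  $\cR^+ \le \cR - \eta g^2 / 2$.
\end{lemma}

\begin{proof}
  Take the $a_l$ from Lemma~\ref{lem:weights} and put $M = \sqrt2 \, \phi$. Then
  $\prod_l a_l \le M$, $\|E\|_F \le M$ and $\eta L M^2 \le 1/8$. Let
  $x_l = \eta \|G_l\|_F / a_l$ be the relative size of the update to layer $l$,
  and let $x = \sum_l x_l$. From \eqref{eqn:grad}, $\|G_l\|_F \le M^2 / a_l$.
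  Since $\sum_l a_l^{-2} \le 2L$, this bound and Cauchy--Schwarz give,
  respectively,
  \begin{equation}\label{eqn:x}
    x \le 2 \eta L M^2 \le \frac14, \qquad x^2 \le 2 L \eta^2 g^2 .
  \end{equation}
  Multiply out
  \[
    E^+ = (W_L - \eta G_L) \cdots (W_1 - \eta G_1) - \Phi
    = A_0 + A_1 + \dots + A_L ,
  \]
  where $A_k$ collects the terms of degree $k$ in $\eta$. Then $A_0 = E$ and
  \[
    \langle A_0, A_1 \rangle
    = -\eta \sum_l \langle E, W_{L:l+1} G_l W_{l-1:1} \rangle = -\eta g^2 .
  \]
  The term that takes $-\eta G_l$ from a nonempty set $S$ of layers has
  Frobenius norm at most $M \prod_{l \in S} x_l$. Summing over $|S| = k$ gives
  $\|A_k\|_F \le M x^k / k!$, which also holds for $k = 0$. Therefore
  \[
    \cR^+ - \cR + \eta g^2
    = \frac12 \sum_{j + k \ge 2} \langle A_j, A_k \rangle
    \le \frac{M^2}{2} \left( e^{2x} - 1 - 2x \right)
    \le 2 M^2 x^2
    \le 4 L M^2 \eta^2 g^2
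    \le \frac{\eta}{2} g^2 ,
  \]
  by \eqref{eqn:x} and the inequality $e^y - 1 - y \le y^2$ for $0 \le y \le 1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:discrete}}

\begin{proof}
  Let $V = \cR + \Delta/(4\eta)$. At the start,
  $V(0) = \|\Phi\|_F^2 / 2 \le \phi^2/8$. Suppose that $V \le \phi^2/8$ at some
  iteration. Both terms of $V$ are nonnegative, so $\|E\|_F \le \phi/2$ and
  $\Delta \le \eta\phi^2/2 \le 1/(4L)$, which is \eqref{eqn:good}.
  Lemmas~\ref{lem:descent} and~\ref{lem:drift} now give
  \[
    V^+ \le V - \frac{\eta}{2} g^2 + \frac{2\eta^2 g^2}{4\eta} = V .
  \]
  By induction, \eqref{eqn:good} holds at every iteration. Then \eqref{eqn:pl}
  gives $g^2 \ge 2(1 - L\Delta)\cR \ge \cR$, and Lemma~\ref{lem:descent} gives
  $\cR^+ \le (1 - \eta/2)\cR$ at every step.
\end{proof}

\begin{remark}
  (1) The proof works for any $\phi \ge \max\{2\|\Phi\|_F, 3L^{-1/2}\}$, and it
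  uses the initialization only through $V(0) \le \phi^2/8$. Taking
  $\phi > 2\|\Phi\|_F$ therefore covers a neighborhood of the ZAS point.

  (2) We never used that $W_L$ and $\Phi$ are square, so the output dimension is
  arbitrary. Hidden layers wider than the input may be initialized by padding
  the identity with zeros, as in \cite{wwm}. By \eqref{eqn:grad} the padding
  stays zero, and the theorem applies to the remaining blocks.

  (3) The order $1/L$ in \eqref{eqn:eta} matches the known stability limit
  \cite{ns, mc}. For example, let $d = 1$ and $\Phi = -1$. At a global minimum
  the Hessian is $zz^\T$ with $z_l = 1/w_l$, and $\|z\|^2 \ge L$ by the AM--GM
  inequality. So every global minimum is linearly unstable when $\eta > 2/L$.
\end{remark}

\section{Conclusion}

The global convergence theorem for the ZAS initialization follows from a growth
inequality for one vector, a descent estimate, and the monotonicity of
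$\cR + \Delta/(4\eta)$. The errors caused by discrete steps enter only through
their sum $\Delta$, which needs only to stay below $1/(4L)$. This shortens the
proof and lowers the iteration bound from cubic to linear in the depth.

\end{document}
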